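# A Short Proof of Winner-Take-All Recall in Non-Binary Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the non-binary associative memory of Kumar, Salavati and Shokrollahi, whose patterns are the solutions of a sparse linear system. Their main result is that, with enough neuron levels, the network stores exponentially many patterns, and that winner-take-all recall corrects $e_{\min}=\lfloor\beta/(1-\beta)\rfloor$ errors of any magnitude. The recall guarantee assumes that the constraint graph is an $(\alpha n,\beta d_p)$-expander with $\alpha n>e_{\min}+1$. Their proof is a case analysis, written out for one or two errors.

We give a shorter proof that covers all $e_{\min}$ errors at once. A single count shows that the largest error receives stronger feedback than every uncorrupted neuron. That the winner also moves in the right direction follows by monotonicity, with no further estimate on the graph.

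## I. Introduction

An associative memory has to return a stored pattern when it is shown a corrupted copy. The classical model is due to Hopfield [3]. With $n$ neurons, it recalls on the order of $n/\log n$ random patterns exactly [4]. Expander codes [5], by comparison, have exponentially many codewords and can still be decoded by local operations.

Kumar, Salavati and Shokrollahi [1] brought this exponential scaling to networks of neurons with $S$ integer levels. They store the solutions of $Hx=b$, where $H$ is an $m\times n$ zero-one matrix with $d_p$ ones per column and $d_c$ ones per row. Their main result has two parts.

- For fixed $S$, $d_c$ and $m/n$ with $S>(d_cS)^{m/n}$, some $b$ gives exponentially many patterns.
- If $H$ is an $(\alpha n,\beta d_p)$-expander, the winner-take-all algorithm corrects any $e_{\min}=\lfloor\beta/(1-\beta)\rfloor$ errors, provided $n$ is large enough that $\alpha n>e_{\min}+1$.

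The first part is a pigeonhole count, which we repeat for completeness. The work lies in the second part. In [1] it rests on two lemmas: the winner is a corrupted neuron, and the winner moves toward its correct value. Both are stated for general $\beta$ but proved for $\beta=3/4$ and at most two errors. Each proof treats one error and two errors separately, and expansion is applied to pairs and to triples of neurons. The extended journal version [2, Lemmas 7–8 and Theorem 7] follows the same route and states the guarantee for two errors. These are the only earlier proofs we know of. Later expander-based memories [6], [7] correct more errors, but use different recall rules.

Our proof has no cases on the number of errors and uses only one expansion inequality. It rests on two observations.

1. At the neuron with the *largest* error, it takes one competing error to silence a constraint and two to reverse it. Each collision between errors therefore costs that neuron at most one unit of feedback.
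2. A winner that is about to move the wrong way *remains a winner when its own error is erased*. The second lemma is therefore a consequence of the first.

From [1] we keep the division into two lemmas, and the bound on an uncorrupted neuron obtained by adjoining it to the set of errors. Looking first at the largest coefficient is a standard device in sparse recovery, both for greedy algorithms [8] and for expander matrices [9]. A related expansion guarantee for orthogonal matching pursuit, which sees the full residual rather than its signs, is given in [10]. The second observation is an analogue of the monotonicity of voting rules; we have not seen it applied to this algorithm.

## II. The Storage and Recall Process

The model is that of [1]. Let $\mathcal S=\{0,1,\dots,S-1\}$, $H\in\{0,1\}^{m\times n}$ and $b\in\mathbb Z^m$. The stored patterns form the set
$$\mathcal X=\{x\in\mathcal S^n: Hx=b\}.$$
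We regard $H$ as a bipartite graph in which pattern neuron $j$ is joined to constraint neuron $i$ when $H_{ij}=1$. We write $\mathcal N(j)$ for the set of neighbors of $j$, and $\mathcal N(P)=\bigcup_{j\in P}\mathcal N(j)$. Throughout, $\operatorname{sign}(0)=0$.

Recall starts from an input $x\in\mathcal S^n$. One round consists of two steps.

- *Forward iteration:* Constraint neuron $i$ outputs $y_i=\operatorname{sign}(b_i-(Hx)_i)$.
- *Backward iteration:* Pattern neuron $j$ forms $g_j=\frac1{d_p}\sum_{i\in\mathcal N(j)}y_i$. One neuron with the largest $|g_j|$ is selected, with ties broken arbitrarily, and it adds $\operatorname{sign}(g_j)$ to its state.

Let $x^\mu\in\mathcal X$ be the pattern to be recalled, and let $z=x-x^\mu$ be the current noise. Any clipping of the input to $\mathcal S$ is absorbed in $z$. Define
$$s_i=\operatorname{sign}\big((Hz)_i\big),\qquad u_j=\sum_{i\in\mathcal N(j)}s_i .$$
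Since $Hx-b=Hz$, we have $s_i=-y_i$ and $u_j=-d_pg_j$. Call $j$ a *winner for $z$* if it maximizes $|u_j|$. A round then selects a winner $j$ and performs
$$z_j\leftarrow z_j-\operatorname{sign}(u_j). \tag{1}$$
Replacing $z$ by $-z$ negates $s$ and $u$ and leaves the set of winners unchanged.

## III. Analysis of the Winner-Take-All Algorithm

### A. Number of Patterns and Distance Properties

We use the definitions of [1].

*Definition 1:* The graph $H$ is $(d_p,d_c,n,m)$-*regular* if each of its $n$ pattern neurons has degree $d_p\ge1$ and each of its $m$ constraint neurons has degree $d_c$.

*Definition 2:* Let $\alpha>0$ and $0<\beta<1$. A regular graph is an $(\alpha n,\beta d_p)$-*expander* if $|\mathcal N(P)|>\beta d_p|P|$ for every nonempty set $P$ of fewer than $\alpha n$ pattern neurons.

From now on $H$ is regular, and $r=m/n$.

**Theorem 1:** For some $b\in\{0,\dots,d_c(S-1)\}^m$,
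$$|\mathcal X|\ \ge\ \frac{S^n}{(d_c(S-1)+1)^m}\ \ge\ \left(\frac{S}{(d_cS)^r}\right)^{n}.$$
For fixed $S,d_c,r$ with $S>(d_cS)^r$, this is exponential in $n$.

*Proof (as in [1]):* The map $x\mapsto Hx$ sends the $S^n$ points of $\mathcal S^n$ into $\{0,\dots,d_c(S-1)\}^m$. Take a value $b$ with the most preimages. ∎

*Remark:* The recall proof does not need a distance bound, but the standard argument of [5] gives one. Suppose two distinct patterns differ exactly on $P$. No constraint has exactly one neighbor in $P$, so $2|\mathcal N(P)|\le d_p|P|$. In an expander with $\beta\ge1/2$, this forces $|P|\ge\alpha n$. The distance is thus at least $\lfloor\alpha n\rfloor+1$ if $\alpha n$ is not an integer, or if expansion is also assumed at size $\alpha n$.

### B. Error-Correction Capability

To correct $e$ errors, we need only the following property of $H$:
$$|\mathcal N(P)|>d_p\,(|P|-1)\qquad\text{whenever } 1\le|P|\le e+1. \tag{2}$$
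An $(\alpha n,\beta d_p)$-expander with $\alpha n>e_{\min}+1$ satisfies (2) for $e=e_{\min}$, because the inequality $|P|-1\le\beta/(1-\beta)$ rearranges to $\beta|P|\ge|P|-1$.

We first show that an uncorrupted neuron cannot win.

**Lemma 1:** Assume (2), and let $z\neq0$ have at most $e$ nonzero entries. Then every winner $j$ for $z$ has $z_j\ne0$.

*Proof:* Let $Q$ be the support of $z$ and let $k$ maximize $|z_k|$. By symmetry, assume $z_k>0$. For $i\in\mathcal N(Q)$, let $c_i\ge0$ be the number of neighbors of $i$ in $Q$, minus one. Counting the edges that leave $Q$ gives $\sum_{i\in\mathcal N(Q)}c_i=d_p|Q|-|\mathcal N(Q)|$.

If $i\in\mathcal N(k)$, the choice of $k$ gives $(Hz)_i\ge(1-c_i)z_k$, and so $s_i\ge\operatorname{sign}(1-c_i)\ge1-c_i$. Summing over $\mathcal N(k)$,
$$u_k\ \ge\ d_p+|\mathcal N(Q)|-d_p|Q|.$$
Now let $j\notin Q$. Since $s$ vanishes outside $\mathcal N(Q)$,
$$|u_j|\ \le\ |\mathcal N(j)\cap\mathcal N(Q)|\ =\ d_p+|\mathcal N(Q)|-|\mathcal N(Q\cup\{j\})|.$$
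By (2), $|\mathcal N(Q\cup\{j\})|>d_p|Q|$. Hence $|u_j|<u_k$, and $j$ is not a winner. ∎

The direction of the update now follows by erasing the winner's error.

**Lemma 2:** Under the same assumptions, every winner $j$ for $z$ has $u_jz_j>0$.

*Proof:* Suppose not. By symmetry, assume $z_j\le0\le u_j$. Obtain $z'$ from $z$ by raising $z_j$ to $0$, and let $s',u'$ be the corresponding vectors. We have $z'\ne0$, since otherwise $z_j<0$ would be the only error, giving $u_j=-d_p$.

In passing from $s$ to $s'$, only entries in $\mathcal N(j)$ can change, and they can only increase. Let $\Delta\ge0$ be their total increase. Then for every pattern neuron $\ell$,
$$|u'_\ell|\ \le\ |u_\ell|+\Delta\ \le\ u_j+\Delta\ =\ u'_j .$$
So $j$ is a winner for $z'$ although $z'_j=0$. This contradicts Lemma 1. ∎

**Theorem 2:** Let $H$ be an $(\alpha n,\beta d_p)$-expander with $\alpha n>e+1$, where $e=e_{\min}=\lfloor\beta/(1-\beta)\rfloor$. More generally, let $H$ be any regular graph satisfying (2) for an integer $e$. Let $b$ be arbitrary, let $x^\mu\in\mathcal X$, and let $x\in\mathcal S^n$ differ from $x^\mu$ in at most $e$ positions, by any amounts. Then, however ties are broken, the winner-take-all algorithm started at $x$ reaches $x^\mu$ after exactly $\|x-x^\mu\|_1$ rounds and remains there.

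*Proof:* While $z\ne0$, Lemma 2 shows that update (1) moves one nonzero entry of $z$ one unit toward $0$. Hence the state stays in $\mathcal S^n$, the support of $z$ does not grow, and $\|z\|_1$ drops by one. Once $z=0$, we have $u=0$ and nothing changes. ∎

*Remark:* For two errors, [1] obtains the direction by showing that each corrupted neuron has a majority of its constraints to itself. The same reasoning does not reach three errors, which is the value of $e_{\min}$ at $\beta=3/4$. Take errors $2,2,-1$, where the first two neurons share no constraint and the third shares $d_p/3$ constraints with each of them. Every nonempty subset of this triple satisfies the expansion inequality, yet the feedback at the third neuron points the wrong way. Lemma 2 avoids this difficulty because it uses the fact that the updated neuron is a winner.

### C. Choice of Parameters

Theorems 1 and 2 together give the main result of [1]. The parameters enter as follows.

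- The number of levels should satisfy $S>(d_cS)^r$. For $r=1/2$, this means $S>d_c$.
- The design rule $\alpha n/2>e_{\min}$ of [1, Section III-C] implies our hypothesis $\alpha n>e_{\min}+1$ whenever $e_{\min}\ge1$. For $e_{\min}=0$ there is nothing to correct.
- Recall takes at most $e_{\min}(S-1)$ rounds.

In [1], suitable graphs come from a theorem on the expansion of random regular graphs, and Theorem 2 applies to those expanders as it stands. If a larger degree is acceptable, (2) can instead be checked directly on the graphs of array codes [11].

Fix $e\ge1$, put $d_p=\binom{e+1}{2}+1$ and $d_c=2d_p$, and take a prime $q\ge d_c$. Let the constraint neurons be the points $(t,v)\in\{0,\dots,d_p-1\}\times\mathbb Z_q$. Let the pattern neurons be the lines $v=at+c$ with $0\le a<d_c$ and $c\in\mathbb Z_q$, each joined to the points on it. This graph is regular, with $n=d_cq$ and $r=1/2$. Two distinct lines share at most one point, so for $1\le|P|\le e+1$,
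$$|\mathcal N(P)|\ \ge\ d_p|P|-\binom{|P|}{2}\ >\ d_p(|P|-1).$$
For any $S>d_c$ and a suitable $b$, this network therefore stores at least $(S/d_c)^{n/2}$ patterns and corrects any $e$ errors.
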